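\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\SPS}{\texttt{SPS}*}
\newcommand{\ASP}{\texttt{ASP}*}
\newcommand{\Run}{\texttt{Run}}

\title{Acceleration of the Idealized Stochastic Polyak Method\\
and its Convergence under Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
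Gower et al.\ showed that a stochastic Polyak step size which knows the loss of
each batch at a solution converges at the rate
$\cO(LD^2/T+\sigma D/\sqrt T)$ on smooth convex problems. We prove that the same
information is enough for the optimal rate $\cO(LD^2/T^2+\sigma D/\sqrt T)$,
at the last iterate and with no hyperparameters. This follows from one theorem,
whose local assumption contains theirs and also covers H\"older smoothness and
noise of infinite variance. The bound holds in expectation, and with high
probability for all $T$ simultaneously, without clipping or any factor of
$\log T$. Its noise terms cannot be improved by any method with this oracle.
Finally, we give a restart rule that achieves the accelerated complexity under
quadratic growth without knowing any constant of the problem.
\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:prob}
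x_*\in\operatorname*{argmin}_{x\in\R^d} f(x),\qquad f(x):=\E_\xi[f_\xi(x)],
\end{equation}
where every loss $f_\xi:\R^d\to\R$ is convex and a solution $x_*$ exists. Let
$g_\xi(x)$ be a subgradient of $f_\xi$ at $x$. Given a starting point
$x_0\ne x_*$, write
\[
g(x):=\E_\xi[g_\xi(x)],\quad r(x):=f(x)-f(x_*),\quad D:=\norm{x_0-x_*},\quad
\BB:=\{x:\norm{x-x_*}\le D\}.
\]

The classical optimal methods for \eqref{eq:prob} are tuned with the smoothness
constant, the noise level and $D$. \citet{gower} asked what can be done if one is
given the value $f_\xi(x_*)$ for each sampled batch instead. This value is often
known under interpolation, and in model distillation it can be estimated by the
loss of the teacher. They found that it is enough to match well-tuned stochastic
gradient descent. Here we show that it is enough to match well-tuned
\emph{accelerated} methods, and also to obtain the robustness usually provided by
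gradient clipping.

\subsection{The Idealized Stochastic Polyak Step Size}

Let $\xi_1,\xi_2,\dots$ be i.i.d.\ samples, $f_t:=f_{\xi_t}$ and
$(a)_+:=\max\{a,0\}$. The \SPS{} method is
\[
x_t=x_{t-1}-\frac{(f_t(x_{t-1})-f_t(x_*))_+}{\norm{g_{\xi_t}(x_{t-1})}^2}\,
g_{\xi_t}(x_{t-1}).
\]
The main theorem of \citet{gower} says that if
\begin{equation}\label{eq:old-ass}
\E_\xi\norm{g_\xi(x)}^2\le A\,r(x)+B\qquad\text{for all }x\in\BB,
\end{equation}
then the average $\bar x_T:=\frac1T\sum_{t=0}^{T-1}x_t$ satisfies
\begin{equation}\label{eq:old-rate}
\E[r(\bar x_T)]\le \frac{AD^2}{T}+\sqrt{\frac{BD^2}{T}}.
\end{equation}

Condition \eqref{eq:old-ass} does not distinguish the gradient from its noise. If
$f$ is $L$-smooth and the variance is at most $\sigma^2$, it holds with $A=2L$
and $B=\sigma^2$. The term $LD^2/T$ then stays, however large the batch is.

Our main result, Theorem~\ref{thm:main}, separates the two. We keep the Polyak
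step, change the averaging, and call the resulting method \ASP{} (Accelerated
Stochastic Polyak). If $h$ is \emph{any} $L$-Lipschitz vector field on $\BB$, then
\[
\E_\xi\norm{g_\xi(x)-h(x)}^2\le A\,r(x)+B\ \text{ on }\BB
\quad\Longrightarrow\quad
\E[r(x_T)]=\cO\bigg(\frac{LD^2}{T^2}+\frac{AD^2}{T}+\sqrt{\frac{BD^2}{T}}\bigg).
\]
The method does not know $h$. Choosing $h=0$ gives the order of
\eqref{eq:old-rate} for the last iterate, and choosing $h=\nabla f$ gives
acceleration. Table~\ref{tab} compares this with earlier rates. Throughout,
$\cO$ hides only absolute constants.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.6}
\caption{Orders of convergence for $L$-smooth $f$ and variance $\sigma^2$. The
last column counts oracle calls to reach $\norm{x-x_*}^2\le\epsilon$ when $f$ is
also $\mu$-strongly convex. There, ``$\log$'' is one logarithmic factor, and the
last three methods are restarted.}
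\label{tab}
\begin{tabular}{lccc}
\toprule
Method & Input & Convex & Strongly convex\\
\midrule
\SPS{} \citep{gower} & $f_\xi(x_*)$ &
$\frac{LD^2}{T}+\frac{\sigma D}{\sqrt T}$ &
$\frac L\mu\log+\frac{\sigma^2}{\mu^2\epsilon}$\\
\texttt{APMM} \citep{dll}, $\sigma=0$ only & $f(x_*)$ &
$\frac{LD^2}{T^2}$ & $\sqrt{L/\mu}\,\log$\\
\texttt{AC-SA} \citep{lan12,gl13} & $L,\sigma,D,\mu$ &
$\frac{LD^2}{T^2}+\frac{\sigma D}{\sqrt T}$ &
$\sqrt{L/\mu}\,\log+\frac{\sigma^2}{\mu^2\epsilon}$\\
\midrule
\ASP{} (Corollary~\ref{cor:smooth}, Theorem~\ref{thm:restart}) & $f_\xi(x_*)$ &
$\frac{LD^2}{T^2}+\frac{\sigma D}{\sqrt T}$ &
$\sqrt{L/\mu}\,\log+\frac{\sigma^2}{\mu^2\epsilon}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work and Contributions}

\paragraph{Polyak step size.}
The step size of \citet{polyak} adapts to Lipschitz continuity, smoothness and
strong convexity \citep{hk}, but it does not accelerate. For each $T$,
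\citet[Thm.~3.2]{he} give an $L$-smooth quadratic on which the best of its first
$T$ iterates has error $\Omega(LD^2/T)$. Building on the level methods of
\citet{lan15}, \citet{dll} combined the Polyak step with Nesterov's momentum.
Their method \texttt{APMM} is optimal for deterministic H\"older smooth problems
with known optimal value. It is the closest algorithm to ours: \ASP{} is
single-cut \texttt{APMM} with a sampled cut and without its monotonicity test.

\paragraph{Stochastic Polyak step size and momentum.}
Following \citet{loizou} and \citet{ggs}, \citet{gower} proved
\eqref{eq:old-rate}. They also analysed a momentum variant, \texttt{IAM}, whose
smooth last-iterate bound has the term $LD^2\log(T)/T$. \citet{od} recover
guarantees for \SPS{} through a surrogate loss. \citet{oik} use the same step
formula as we do, with schedule-free averaging, and prove an $\cO(1/\sqrt T)$
last-iterate rate for Lipschitz losses. None of these rates is accelerated.

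\emph{Contributions.} To our knowledge, Theorem~\ref{thm:main} is the first
accelerated rate for a stochastic Polyak method that needs no tuning. Since the
recursion is inherited from the deterministic case, the novelty is its analysis
under noise. Proposition~\ref{prop:lower} shows that the noise terms are optimal
even for methods that see $f_\xi(x_*)$.

\paragraph{High-probability bounds.}
\citet{galli} use the monotonicity of $\norm{x_t-x_*}$ to prove an
$\cO(\log(1/\delta)/T)$ bound for the stochastic Polyak step, at a fixed $T$, for
smooth losses under interpolation. Without interpolation they use a tuned
constant step and sub-Gaussian noise at the solution. Under heavy tails,
accelerated bounds are usually obtained by clipping at a tuned level
\citep{sadiev,nguyen}.

\emph{Contributions.} Theorem~\ref{thm:sps} strengthens \eqref{eq:old-rate}, for
\SPS{} itself and under \eqref{eq:old-ass} alone, to a high-probability bound that
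is valid for all $T$ at once. Theorem~\ref{thm:main} does this for \ASP{}, and
needs only a moment of order $p>1$.

\paragraph{Adaptive methods.}
With known constants, optimal accelerated rates are due to \citet{lan12},
\citet{gl13} and \citet{ws}. Universal methods need the diameter of a bounded
domain \citep{kavis,rodomanov}. On unbounded domains, \citet{kreisler} assume
light tails and lose logarithmic factors, while the sample complexity of
\citet{jilan} depends on how well a user-chosen scale matches $D$. These methods
do not use $f_\xi(x_*)$, so our results do not supersede theirs. For deterministic
problems with unknown growth, one can restart when the optimality gap has shrunk
\citep{dll}, or lengthen the restart period when an observable quantity fails to
decay geometrically \citep{nes13,fq}.

\emph{Contributions.} Our oracle removes the need for a bounded domain, light
tails or a guess of $D$. Theorem~\ref{thm:restart} also adapts to unknown
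quadratic growth, by carrying the second restart idea over to noisy problems.

\section{The Polyak Step as a Projection}\label{sec:sps}

Suppose we query a point $y_t$ and obtain $g_t:=g_{\xi_t}(y_t)$. By convexity,
the affine function
\[
\ell_t(z):=f_t(y_t)-f_t(x_*)+\ip{g_t,z-y_t}
\]
satisfies $\ell_t(x_*)\le0$. So each sample reveals a half-space that contains
$x_*$, and we may project onto it. Starting from $z_0=x_0$, with weights
$\alpha_t\in(0,1]$, consider
\begin{equation}\label{eq:iter}
\begin{aligned}
y_t&=(1-\alpha_t)x_{t-1}+\alpha_tz_{t-1},\\
z_t&=z_{t-1}-\frac{(\ell_t(z_{t-1}))_+}{\norm{g_t}^2}\,g_t,\\
x_t&=(1-\alpha_t)x_{t-1}+\alpha_tz_t.
\end{aligned}
\end{equation}
If $g_t=0$, then $\ell_t\le0$ everywhere and we set $z_t=z_{t-1}$. The choice
$\alpha_t\equiv1$ is \SPS{}.

Let $d_t:=z_t-z_{t-1}$. Since $z_t$ is the projection of $z_{t-1}$ onto
$\{\ell_t\le0\}$, we have $\ell_t(z_t)\le0$ and
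$\norm{z_t-x_*}^2\le\norm{z_{t-1}-x_*}^2-\norm{d_t}^2$. Also, $x_t$ and $y_t$ are
convex combinations of the $z_i$. Hence on every run
\begin{equation}\label{eq:basic}
\ell_t(z_{t-1})\le-\ip{g_t,d_t},\qquad
\sum_{t\ge1}\norm{d_t}^2\le D^2,\qquad x_t,y_t,z_t\in\BB.
\end{equation}

\subsection{Convergence Theory for \SPS{}}

Write $\E_t$ for the expectation given $\xi_1,\dots,\xi_{t-1}$, and let
\[
v_t:=\E_t\norm{d_t}^2,\qquad V:=\sum_{t\ge1}v_t.
\]
Because the squared steps have a deterministic budget, $V$ has an exponential
tail whatever the noise. This one random variable controls the whole run.

\begin{theorem}[Convergence of \SPS{}]\label{thm:sps}
Under \eqref{eq:old-ass}, the iterates of \SPS{} satisfy almost surely
\[
r(\bar x_T)\le\frac{AV}{T}+\sqrt{\frac{BV}{T}}\qquad\text{for all }T\ge1.
\]
Moreover $\E V\le D^2$, and $V\le D^2\big(\frac32+2\log\frac1\delta\big)$ with
probability at least $1-\delta$, for any $\delta\in(0,1)$.
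\end{theorem}

Taking expectations recovers \eqref{eq:old-rate} with the same constants. The
proof is in Appendix~\ref{app:sps}.

\section{Momentum and the Accelerated Stochastic Polyak Method}

We define \ASP{} as the iteration \eqref{eq:iter} with
\[
\alpha_t=\frac{2}{t+1}.
\]
Each step makes one call to the same oracle as \SPS{}, and there is nothing to
tune.

\subsection{Convergence Theorem}

\begin{assumption}\label{ass}
There are $p\in(1,2]$, constants $L,M,A,B\ge0$ and a map $h:\BB\to\R^d$ such
that, for all $x,y\in\BB$,
\[
\norm{h(x)-h(y)}\le L\norm{x-y}+M,\qquad
\big(\E_\xi\norm{g_\xi(x)-h(x)}^p\big)^{2/p}\le A\,r(x)+B.
\]
\end{assumption}

Condition \eqref{eq:old-ass} is the case $h=0$, $L=M=0$, $p=2$.

\begin{theorem}[Convergence of \ASP{}]\label{thm:main}
Let Assumption~\ref{ass} hold. Put $\kappa:=1-1/p$ and
\[
\Psi(\theta):=36\,LD^2\theta^2+8\,MD\,\theta^{1/2}
+288\,AD^2\theta^{2\kappa}+24\sqrt B\,D\,\theta^{\kappa}.
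\]
There is a random variable $Z\ge1$, defined from the run without reference to
$(h,p,L,M,A,B)$, such that the iterates of \ASP{} satisfy almost surely
\[
r(x_T)\le\Psi(Z/T)\qquad\text{for all }T\ge1.
\]
For any $\delta\in(0,1)$ we have $Z\le2+4\log(3/\delta)$ with probability at
least $1-\delta$. Moreover $\E Z^2\le144$, and consequently
$\E[r(x_T)]\le\Psi(12/T)$.
\end{theorem}

Appendix~\ref{app:sketch} sketches the proof and Appendix~\ref{app:main} gives it
in full. The next two corollaries are proved in Appendix~\ref{app:cor}.

\subsection{Non-smooth and H\"older Smooth Settings}

\begin{corollary}[H\"older setting]\label{cor:holder}
Let $\nu\in[0,1]$ and $p\in(1,2]$. Suppose that
$\norm{g(x)-g(y)}\le H\norm{x-y}^\nu$ and
$\E_\xi\norm{g_\xi(x)-g(x)}^p\le\sigma^p$ for all distinct $x,y\in\BB$. Then
almost surely, for all $T\ge1$,
\[
r(x_T)\le44\,HD^{1+\nu}\Big(\frac ZT\Big)^{\frac{1+3\nu}2}
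+24\,\sigma D\Big(\frac ZT\Big)^{1-\frac1p}.
\]
\end{corollary}

Lipschitz functions correspond to $\nu=0$. The method adapts to
$\nu,H,p,\sigma,D$ and the confidence level at the same time.

\subsection{Smooth Setting}

\begin{corollary}[Smooth setting]\label{cor:smooth}
Let $f$ be differentiable, with $\nabla f$ being $L$-Lipschitz on $\BB$.
\begin{enumerate}
\item[(i)] If $\E_\xi\norm{g_\xi(x)-\nabla f(x)}^2\le\sigma^2$ on $\BB$, then
\[
\E[r(x_T)]\le\frac{2LD^2}{T(T+1)}+\frac{2\sigma D}{\sqrt{3T}}.
\]
\item[(ii)] Let $f_\xi$ be the average of $b$ i.i.d.\ differentiable convex
losses $\phi$ that satisfy
$\E\norm{\nabla\phi(x)}^2\le2\mathcal L\,(r(x)+\Delta_*)$ on $\BB$. Then
\[
\E[r(x_T)]=\cO\bigg(\frac{LD^2}{T^2}+\frac{\mathcal LD^2}{bT}
+D\sqrt{\frac{\mathcal L\Delta_*}{bT}}\bigg).
\]
\end{enumerate}
\end{corollary}

In (i) the individual losses need not be smooth. The inequality assumed in (ii)
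is the one \citet{gower} use in their smooth setting, with
$\Delta_*=\inf f-\E[\inf\phi]$. For $b=1$ the bound is that of \texttt{IAM}
without the logarithm. For general $b$ it has the form that \citet{ws} obtain by
tuning. Under interpolation, that is $\Delta_*=0$, large batches reduce the
number of steps to reach accuracy $\epsilon$ from order $1/\epsilon$ to order
$1/\sqrt\epsilon$.

\subsection{Optimality}

Standard stochastic lower bounds do not give the method access to $f_\xi(x_*)$,
so they do not apply directly. The following one does; see
Appendix~\ref{app:lower}.

\begin{proposition}[Lower bound]\label{prop:lower}
Fix $p\in(1,2]$, $A,B\ge0$, $D>0$, $\delta\in(0,\frac14]$ and
$T\ge\log\frac1{2\delta}$. Put $q:=\frac1{2T}\log\frac1{2\delta}$. Consider any
method, possibly randomized, that observes $f_1,\dots,f_T$ and
$f_1(x_*),\dots,f_T(x_*)$ and returns $\hat x$. There is a problem on $\R$ with
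$|x_0-x_*|=D$ that satisfies Assumption~\ref{ass} with $h=0$, and on which
\[
\PP\Big(r(\hat x)\ge\max\big\{\tfrac14AD^2q^{2\kappa},\
\tfrac12\sqrt B\,Dq^\kappa\big\}\Big)\ge\delta .
\]
\end{proposition}

So the $A$ and $B$ terms of Theorem~\ref{thm:main} are optimal up to absolute
constants, including their dependence on $\delta$. Taking $p=2$ and
$\delta=\frac14$ shows that no method improves the order of \eqref{eq:old-rate}
under \eqref{eq:old-ass} alone. A faster rate has to use finer information, as
Assumption~\ref{ass} does.

The terms $LD^2/T^2$ and $MD/\sqrt T$ match the deterministic lower bounds, in
high dimension, for methods that move in the span of the observed subgradients
\citep[Thms.~2.1.7 and~3.2.1]{nes04}. Those bounds allow arbitrary coefficients,
so knowing $f(x_*)$ does not affect them.

\subsection{Quadratic Growth Setting}

Algorithm~\ref{alg} maintains a point $u$. The operation $\Run(N)$ performs $N$
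steps of \ASP{} from $u$ with fresh samples, replaces $u$ by the last iterate
$x_N$, and returns $S=\sum_{t=1}^N\norm{d_t}^2$. By \eqref{eq:basic}, a run never
increases $\norm{u-x_*}$. The \emph{trials} search for a good restart period,
which is doubled when $S$ fails to decay geometrically. The \emph{sweeps} average
out the noise.

\begin{algorithm}[ht]
\caption{Restarted \ASP{}}\label{alg}
\begin{algorithmic}
\STATE $u\gets x_0$, \ $c\gets0$, \ $n\gets1$
\FOR{level $N=1,2,4,\dots$}
\FOR{$j=0,1,2,\dots$}
\STATE $S_j\gets\Run(N)$, \ $c\gets c+N$ \hfill (trial)
\STATE \textbf{if} $c\ge n$ \textbf{then}
$\Run(1),\Run(2),\Run(4),\dots,\Run(n)$, and $n\gets2n$
\hfill (sweep of size $n$)
\STATE \textbf{if} $j\ge1$ and $S_j\ge4^{1-j}NS_0$ \textbf{then} go to the next
level
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence of restarted \ASP{}]\label{thm:restart}
Let Assumption~\ref{ass} hold.
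\begin{enumerate}
\item[(i)] For each $n=1,2,4,\dots$, the sweep of size $n$ ends within the first
$6n$ oracle calls, at a point $u$ with $\E[r(u)]\le\Psi(12/n)$.
\item[(ii)] Suppose also that $p=2$, $M=0$, and
$r(x)\ge\frac\mu2\norm{x-x_*}^2$ on $\BB$ for some $\mu>0$. For
$\epsilon\in(0,D^2]$, let $\tau_\epsilon$ be the number of oracle calls after
which $\norm{u-x_*}^2\le\epsilon$ holds permanently. Then
\[
\E[\tau_\epsilon]=\cO\bigg(K\log\frac{2KD^2}{\epsilon}
+\frac{B}{\mu^2\epsilon}\bigg),\qquad
K:=1+\sqrt{\frac L\mu}+\frac A\mu .
\]
\end{enumerate}
\end{theorem}

For smooth $f$ with bounded variance we can take $A=0$. The factor $L/\mu$ in the
corresponding result of \citet{gower} then becomes $\sqrt{L/\mu}$. By (i), the
restarts cost only a constant factor when there is no growth. The proof is in
Appendix~\ref{app:restart}.

\section{Limitations}

Our results need the exact values $f_\xi(x_*)$ and convexity of every loss. They
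do not cover approximate teacher losses or neural networks, and we report no
experiments. The absolute constants in Theorems~\ref{thm:main}
and~\ref{thm:restart} are large and have not been optimized. We do not claim that
the dependence of the $L$ and $M$ terms on $\delta$ is optimal.

\begin{thebibliography}{99}\small

\bibitem[Deng et al.(2024)]{dll}
Deng, Q., Lan, G., and Lin, Z. Uniformly optimal and parameter-free first-order
methods for convex and function-constrained optimization. arXiv:2412.06319, 2024.

\bibitem[Fercoq \& Qu(2019)]{fq}
Fercoq, O. and Qu, Z. Adaptive restart of accelerated gradient methods under
local quadratic growth condition. \emph{IMA J. Numer. Anal.}, 39, 2019.

\bibitem[Galli et al.(2026)]{galli}
Galli, L., Parletta, D.~A., and Paudice, A. Taming the tails of stochastic
gradient descent in the interpolation regime. arXiv:2611.24562, 2026.

\bibitem[Garrigos et al.(2023)]{ggs}
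Garrigos, G., Gower, R.~M., and Schaipp, F. Function value learning: Adaptive
learning rates based on the Polyak stepsize and function splitting in ERM.
arXiv:2307.14528, 2023.

\bibitem[Ghadimi \& Lan(2013)]{gl13}
Ghadimi, S. and Lan, G. Optimal stochastic approximation algorithms for strongly
convex stochastic composite optimization, II. \emph{SIAM J. Optim.}, 23, 2013.

\bibitem[Gower et al.(2025)]{gower}
Gower, R.~M., Garrigos, G., Loizou, N., Oikonomou, D., Mishchenko, K., and
Schaipp, F. Analysis of an idealized stochastic Polyak method and its application
to black-box model distillation. arXiv:2504.01898, 2025.

\bibitem[Hazan \& Kakade(2019)]{hk}
Hazan, E. and Kakade, S. Revisiting the Polyak step size. arXiv:1905.00313, 2019.

\bibitem[He et al.(2025)]{he}
He, C., Gao, W., Jiang, B., Udell, M., and Zhang, S. New results on the Polyak
stepsize: Tight convergence analysis and universal function classes.
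arXiv:2512.06231, 2025.

\bibitem[Ivgi et al.(2023)]{dog}
Ivgi, M., Hinder, O., and Carmon, Y. DoG is SGD's best friend: A parameter-free
dynamic step size schedule. In \emph{ICML}, 2023.

\bibitem[Ji \& Lan(2026)]{jilan}
Ji, Y. and Lan, G. Stochastic auto-conditioned fast gradient methods with optimal
rates. arXiv:2604.06525, 2026.

\bibitem[Kavis et al.(2019)]{kavis}
Kavis, A., Levy, K.~Y., Bach, F., and Cevher, V. UniXGrad: A universal, adaptive
algorithm with optimal guarantees for constrained optimization. In
\emph{NeurIPS}, 2019.

\bibitem[Kreisler et al.(2024)]{kreisler}
Kreisler, I., Ivgi, M., Hinder, O., and Carmon, Y. Accelerated parameter-free
stochastic optimization. In \emph{COLT}, 2024.

\bibitem[Lan(2012)]{lan12}
Lan, G. An optimal method for stochastic composite optimization.
\emph{Math. Program.}, 133, 2012.

\bibitem[Lan(2015)]{lan15}
Lan, G. Bundle-level type methods uniformly optimal for smooth and nonsmooth
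convex optimization. \emph{Math. Program.}, 149, 2015.

\bibitem[Loizou et al.(2021)]{loizou}
Loizou, N., Vaswani, S., Laradji, I.~H., and Lacoste-Julien, S. Stochastic Polyak
step-size for SGD: An adaptive learning rate for fast convergence. In
\emph{AISTATS}, 2021.

\bibitem[Nesterov(2004)]{nes04}
Nesterov, Y. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Nesterov(2013)]{nes13}
Nesterov, Y. Gradient methods for minimizing composite functions.
\emph{Math. Program.}, 140, 2013.

\bibitem[Nesterov(2015)]{nes15}
Nesterov, Y. Universal gradient methods for convex optimization problems.
\emph{Math. Program.}, 152, 2015.

\bibitem[Nguyen et al.(2023)]{nguyen}
Nguyen, T.~D., Nguyen, T.~H., Ene, A., and Nguyen, H.~L. Improved convergence in
high probability of clipped gradient methods with heavy tailed noise. In
\emph{NeurIPS}, 2023.

\bibitem[Oikonomou et al.(2025)]{oik}
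Oikonomou, D., Buchholz, M., Pun, Y.-M., Gower, R.~M., and Loizou, N. Taking the
road less scheduled with adaptive Polyak steps. arXiv:2511.07767, 2025.

\bibitem[Orabona \& D'Orazio(2025)]{od}
Orabona, F. and D'Orazio, R. New perspectives on the Polyak stepsize: Surrogate
functions and negative results. arXiv:2505.20219, 2025.

\bibitem[Polyak(1969)]{polyak}
Polyak, B.~T. Minimization of unsmooth functionals.
\emph{USSR Comput. Math. Math. Phys.}, 9, 1969.

\bibitem[Rodomanov et al.(2024)]{rodomanov}
Rodomanov, A., Kavis, A., Wu, Y., Antonakopoulos, K., and Cevher, V. Universal
gradient methods for stochastic convex optimization. arXiv:2402.03210, 2024.

\bibitem[Sadiev et al.(2023)]{sadiev}
Sadiev, A., Danilova, M., Gorbunov, E., et al. High-probability bounds for
stochastic optimization and variational inequalities: The case of unbounded
variance. In \emph{ICML}, 2023.

\bibitem[Woodworth \& Srebro(2021)]{ws}
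Woodworth, B. and Srebro, N. An even more optimal stochastic optimization
algorithm: Minibatching and interpolation learning. In \emph{NeurIPS}, 2021.

\end{thebibliography}

\appendix

\section{Convex Analysis and Consequences of the Assumption}

We assume throughout that $f_\xi(x)$ and $g_\xi(x)$ are jointly measurable in
$(\xi,x)$, and that $f_\xi(x)$ is integrable for every $x$. Then $f$ is finite,
convex and continuous, and $g(x)\in\partial f(x)$. Put
$\omega(x):=\sqrt{A\,r(x)+B}$. The next lemma uses no regularity outside $\BB$.

\begin{lemma}\label{lem:convex}
Under Assumption~\ref{ass}, the following hold for all $x,y\in\BB$.
\begin{enumerate}
\item[(i)] $(\E_\xi\norm{g_\xi(x)-g(x)}^p)^{1/p}\le2\omega(x)$. If $p=2$, the
factor $2$ can be dropped.
\item[(ii)] $f(x)\le f(y)+\ip{g(y),x-y}+\frac L2\norm{x-y}^2
+\big(M+2\max\{\omega(x),\omega(y)\}\big)\norm{x-y}$.
\item[(iii)] $\norm{g(y)}\le2\sqrt{L\,r(y)}+M+2\omega(y)$.
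\end{enumerate}
\end{lemma}

\begin{proof}
Jensen's inequality gives $\norm{g(x)-h(x)}\le\omega(x)$. Part (i) follows from
Minkowski's inequality, and for $p=2$ from the fact that the mean minimizes the
mean squared deviation. We also obtain
\begin{equation}\label{eq:var}
\norm{g(x)-g(y)}\le L\norm{x-y}+M+\omega(x)+\omega(y).
\end{equation}

(ii) Let $y_\tau:=y+\tau(x-y)$. Then
$f(x)-f(y)=\int_0^1\ip{g(y_\tau),x-y}\,d\tau$. Apply \eqref{eq:var} to $y_\tau$
and $y$, and note that $\omega(y_\tau)\le\max\{\omega(x),\omega(y)\}$ because $r$
is convex.

(iii) Assume $g(y)\neq0$ and let $e:=g(y)/\norm{g(y)}$. For $\tau\in(0,1)$ and
$\lambda>0$, define
\[
y':=y+\tau(x_*-y),\qquad u:=\operatorname{prox}_{\lambda f}(y'),\qquad
w:=(y'-u)/\lambda\in\partial f(u).
\]
Convexity gives $r(u)+\lambda\norm w^2\le r(y')\le r(y)$. Hence
$\omega(u)\le\omega(y)$ and $\norm w\le\sqrt{r(y)/\lambda}$. The proximal map is
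nonexpansive and fixes $x_*$, so $\norm{u-x_*}<D$. Thus $u-se\in\BB$ for small
$s>0$. Monotonicity of $\partial f$ gives $\ip{g(u-se),e}\le\norm w$, and so by
\eqref{eq:var},
\[
\norm{g(y)}\le\norm w+\norm{g(y)-g(u-se)}
\le\norm w+L(\tau D+\lambda\norm w+s)+M+\omega(y)+\omega(u-se).
\]
Letting $s\to0$ and then $\tau\to0$ yields
$\norm{g(y)}\le(\lambda^{-1/2}+L\lambda^{1/2})\sqrt{r(y)}+M+2\omega(y)$. Take
the infimum over $\lambda>0$.
\end{proof}

\section{Proofs for \SPS{}}

\subsection{Auxiliary Lemma}

The following is a standard exponential supermartingale bound.

\begin{lemma}\label{lem:conc}
Let $(\zeta_t)$ be real random variables adapted to the samples, with
$\sum_t\zeta_t^2\le1$ almost surely. For every $s\ge0$,
\[
\PP\Big(\sup_{T\ge0}\sum_{t=1}^T(\zeta_t-\E_t\zeta_t)>\tfrac12+2s\Big)\le e^{-s}.
\]
\end{lemma}

\begin{proof}
For $|a|\le\frac12$ we have $e^{a-a^2}\le1+a$. Therefore
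$\E_te^{\zeta_t/2-\zeta_t^2/4}\le e^{\E_t\zeta_t/2}$, and
\[
\exp\Big(\frac12\sum_{t\le T}(\zeta_t-\E_t\zeta_t)
-\frac14\sum_{t\le T}\zeta_t^2\Big)
\]
is a nonnegative supermartingale that starts at $1$. On the event in the
statement it exceeds $e^s$ for some $T$. By Ville's maximal inequality, this has
probability at most $e^{-s}$.
\end{proof}

Take $\zeta_t=-\norm{d_t}^2/D^2$ and use \eqref{eq:basic}. For any weights
$\alpha_t$ this gives
\begin{equation}\label{eq:V}
\PP\big(V>D^2(\tfrac32+2s)\big)\le e^{-s},
\qquad\text{while}\qquad \E V=\E\sum_t\norm{d_t}^2\le D^2.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:sps} on the rate of \SPS{}}\label{app:sps}

Here $y_t=z_{t-1}=x_{t-1}$. By \eqref{eq:basic}, the Cauchy--Schwarz inequality
and \eqref{eq:old-ass},
\[
r(x_{t-1})=\E_t[\ell_t(z_{t-1})]\le\E_t[\norm{g_t}\norm{d_t}]
\le\sqrt{(A\,r(x_{t-1})+B)\,v_t}.
\]
Let $R:=\sum_{t=1}^Tr(x_{t-1})$. Summing and using Cauchy--Schwarz again gives
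$R^2\le(AR+BT)V$, hence $R\le AV+\sqrt{BTV}$. By convexity
$r(\bar x_T)\le R/T$. The claims about $V$ are \eqref{eq:V}. \qed

\section{Proofs for \ASP{}}

\subsection{Sketch of the proof of Theorem~\ref{thm:main}}\label{app:sketch}

The proof above bounds $-\ip{g_t,d_t}$ by $\norm{g_t}\norm{d_t}$, and so pays for
the whole gradient. In \ASP{}, the move from $y_t$ to $x_t$ contributes
$+\ip{g(y_t),d_t}$, which cancels the mean of $g_t$. What is left is the noise
times the step length, a curvature term, and a martingale.

Every step is short, even when the sample is extreme, so Lemma~\ref{lem:conc}
applies to the martingale after we divide by the running maximum of
$t\norm{g(y_t)}$. A similar normalization is used by \citet{dog}.
Lemma~\ref{lem:convex}(iii) bounds this maximum by the square root of the error
we are estimating. We then solve a quadratic inequality, path by path.

\subsection{Proof of Theorem~\ref{thm:main} on the rate of \ASP{}}\label{app:main}

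\paragraph{Step 1: one iteration.}
Let $W_t:=t(t+1)/2$, so that $\alpha_t=t/W_t$,
$W_ty_t=W_{t-1}x_{t-1}+tz_{t-1}$ and $x_t-y_t=\alpha_td_t$. Define
\[
\bar\ell_t(z):=r(y_t)+\ip{g(y_t),z-y_t},\qquad
\chi_t:=\E_t\big[\norm{g_t-g(y_t)}\norm{d_t}\big],\qquad
\omega_t:=\max\{\omega(x_t),\omega(y_t)\}.
\]
The function $\bar\ell_t$ is affine, lies below $r$, and equals $r$ at $y_t$.
Hence
\begin{equation}\label{eq:y}
W_tr(y_t)\le W_{t-1}r(x_{t-1})+t\,\bar\ell_t(z_{t-1}).
\end{equation}
The points $y_t$ and $z_{t-1}$ do not depend on $\xi_t$. So \eqref{eq:basic} gives
\[
\bar\ell_t(z_{t-1})=\E_t[\ell_t(z_{t-1})]\le-\E_t\ip{g_t,d_t}
\le-\ip{g(y_t),\E_td_t}+\chi_t.
\]
Since $W_t\alpha_t^2/2\le1$, Lemma~\ref{lem:convex}(ii) gives
\[
W_tr(x_t)\le W_tr(y_t)+t\ip{g(y_t),d_t}+L\norm{d_t}^2+t(M+2\omega_t)\norm{d_t}.
\]
Combining the last three displays,
\begin{equation}\label{eq:step}
W_tr(x_t)\le W_{t-1}r(x_{t-1})+t\ip{g(y_t),d_t-\E_td_t}+t\chi_t
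+L\norm{d_t}^2+t(M+2\omega_t)\norm{d_t}.
\end{equation}

\paragraph{Step 2: the random variable $Z$.}
Let $m_0:=0$ and $m_t:=\max_{i\le t}i\norm{g(y_i)}$. Put $e_t:=t\,g(y_t)/m_t$,
with $e_t:=0$ if $m_t=0$. Then $\norm{e_t}\le1$, and $e_t$ is determined by
$\xi_1,\dots,\xi_{t-1}$. Define
\[
P_k:=\sum_{t=1}^k\ip{e_t,d_t-\E_td_t},\qquad
U:=\sup_{k\ge0}P_k-\inf_{k\ge0}P_k,\qquad
Z:=\max\Big\{1+\frac UD,\ \frac V{D^2}\Big\}.
\]
By \eqref{eq:basic}, Lemma~\ref{lem:conc} applies to
$\zeta_t=\pm\ip{e_t,d_t}/D$. Together with \eqref{eq:V}, this gives
$\PP(Z>2+4s)\le3e^{-s}$ for all $s\ge0$, which is the stated tail bound. It also
shows that $Z$ is stochastically dominated by $2+4\log3+4Y$, where $Y$ is
standard exponential. Thus $\E Z^2\le(6+4\log3)^2+16\le144$.

Since $m_t$ is nondecreasing, summation by parts gives, for every $k$,
\begin{equation}\label{eq:abel}
\sum_{t=1}^kt\ip{g(y_t),d_t-\E_td_t}=\sum_{t=1}^km_t(P_t-P_{t-1})
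=\sum_{t=1}^k(m_t-m_{t-1})(P_k-P_{t-1})\le m_kU.
\end{equation}

\paragraph{Step 3: summing.}
Fix $T$ and set
\[
\theta:=\frac ZT,\qquad
\rho:=\max_{1\le t\le T}\frac{t^2}{T^2}\max\{r(x_t),r(y_t)\},\qquad
\bar\omega:=\sqrt{A\rho}+\sqrt B.
\]
For $t\le T$ we have $t\omega_t\le T\bar\omega$. Lemma~\ref{lem:convex}(iii) then
gives
\begin{equation}\label{eq:m}
m_T\le T\big(2\sqrt{L\rho}+M+2\bar\omega\big).
\end{equation}
The exponent conjugate to $p$ is $1/\kappa\ge2$, and $\norm{d_t}\le D$. By
H\"older's inequality and Lemma~\ref{lem:convex}(i),
\[
\chi_t\le2\omega_t\big(\E_t\norm{d_t}^{1/\kappa}\big)^\kappa
\le2\omega_tD\,(v_t/D^2)^\kappa.
\]
Concavity gives $\sum_{t\le T}(v_t/D^2)^\kappa\le T\theta^\kappa$, and
\eqref{eq:basic} gives $\sum_{t\le T}\norm{d_t}\le D\sqrt T$. Sum \eqref{eq:step}
and use \eqref{eq:abel} and $W_0=0$. For all $0\le k\le T$ we get
\[
W_kr(x_k)\le\Gamma:=m_TU+2T^2\bar\omega D\theta^\kappa+LD^2
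+T^{3/2}(M+2\bar\omega)D.
\]
Since $\bar\ell_k(x_*)\le0$, we have $\bar\ell_k(z_{k-1})\le\norm{g(y_k)}D$. So
\eqref{eq:y} gives $W_kr(y_k)\le\Gamma+m_TD$ for $1\le k\le T$. As
$W_k\ge k^2/2$, it follows that $T^2\rho/2\le\Gamma+m_TD$. Divide by $T^2$, and
use \eqref{eq:m}, $U+D\le DT\theta$ and $1/T\le\theta$:
\begin{equation}\label{eq:rho}
\frac\rho2\le D\theta\big(2\sqrt{L\rho}+M+2\bar\omega\big)
+2\bar\omega D\theta^\kappa+LD^2\theta^2+(M+2\bar\omega)D\theta^{1/2}.
\end{equation}

\paragraph{Step 4: solving the inequality.}
Let
\[
\beta_0:=2LD^2\theta^2+4MD\theta^{1/2}+12\sqrt B\,D\theta^\kappa,\qquad
\beta_1:=4\sqrt L\,D\theta+12\sqrt A\,D\theta^\kappa.
\]
Any $s\ge0$ with $s\le\beta_0+\beta_1\sqrt s$ satisfies
$s\le2\beta_0+\beta_1^2\le\Psi(\theta)$.

If $\theta\le1$, then $\theta\le\theta^{1/2}\le\theta^\kappa$, and \eqref{eq:rho}
gives $\rho\le\beta_0+\beta_1\sqrt\rho$. Hence $r(x_T)\le\rho\le\Psi(\theta)$.

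If $\theta>1$, convexity and Lemma~\ref{lem:convex}(iii) give
$r(x_T)\le D\norm{g(x_T)}\le\beta_0+\beta_1\sqrt{r(x_T)}$. Again
$r(x_T)\le\Psi(\theta)$.

Finally, every exponent $a$ in $\Psi$ lies in $(0,2]$, so $\E Z^a\le12^a$. This
gives the bound in expectation. \qed

\subsection{Proofs of Corollaries~\ref{cor:holder} and~\ref{cor:smooth}}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
We trade H\"older continuity for smoothness plus an error, as in \citet{nes15}.
For $s>0$ and $a>0$ we have $a^\nu\le s^{\nu-1}a+s^\nu$. So Assumption~\ref{ass}
holds with $h=g$, $L=Hs^{\nu-1}$, $M=Hs^\nu$, $A=0$ and $B=\sigma^2$. The variable
$Z$ does not depend on $s$. Hence almost surely the bound of
Theorem~\ref{thm:main} holds for all rational $s>0$, and by continuity for all
$s>0$. Choose $s=D(Z/T)^{3/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
(i) In Step~1, use the usual descent lemma on $\BB$ in place of
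Lemma~\ref{lem:convex}(ii). Then \eqref{eq:step} holds without its last term, and
$\chi_t\le\sigma\sqrt{v_t}$. The inner product in \eqref{eq:step} is bounded and
has mean zero. Summing, and using Cauchy--Schwarz and $\E V\le D^2$, gives
\[
W_T\,\E[r(x_T)]\le LD^2+\sigma D\Big(\sum_{t=1}^Tt^2\Big)^{1/2}.
\]
To finish, note that
$W_T^{-2}\sum_{t\le T}t^2=\frac{2(2T+1)}{3T(T+1)}\le\frac4{3T}$.

(ii) The variance of $g_\xi(x)$ is at most $\E\norm{\nabla\phi(x)}^2/b$. Apply
Theorem~\ref{thm:main} with $h=\nabla f$, $p=2$, $M=0$, $A=2\mathcal L/b$ and
$B=2\mathcal L\Delta_*/b$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower} on the lower bound}
\label{app:lower}

We use the familiar device of making informative samples rare.
\citet[Thm.~4.2]{galli} use it for a different lower bound. Let $x_0=0$ and
$x_*\in\{-D,D\}$, and let $\xi$ be Bernoulli with mean $q\le\frac12$. Define
\[
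f_\xi(x):=\frac{\xi\lambda}{2q}(x-x_*)^2,\qquad
\lambda:=\max\Big\{\frac{Aq^{2\kappa}}2,\ \frac{\sqrt B\,q^\kappa}{D}\Big\}.
\]
Then $f_\xi(x_*)=0$, $r(x)=\frac\lambda2(x-x_*)^2$, and
$(\E_\xi|g_\xi(x)|^p)^{2/p}=q^{-2\kappa}\lambda^2(x-x_*)^2$. The last quantity
equals $A\,r(x)$ if the first entry attains the maximum. Otherwise it is at most
$B$ on $\BB$. So Assumption~\ref{ass} holds with $h=0$.

All $T$ sampled losses vanish identically with probability
$(1-q)^T\ge e^{-2qT}=2\delta$. Given this event, the law of $\hat x$ does not
depend on the sign of $x_*$. For one of the two signs, therefore,
$|\hat x-x_*|\ge D$ with conditional probability at least $\frac12$. When this
happens, $r(\hat x)\ge\lambda D^2/2$. \qed

\section{Proofs for Restarted \ASP{}}\label{app:restart}

Each run starts at a stopping time, from a point $u\in\BB$, and uses fresh
samples. Conditionally on the past, \eqref{eq:basic} and Theorem~\ref{thm:main}
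therefore apply to it with $\norm{u-x_*}$ in place of $D$. Its output $x_N$ is a
convex combination of $z_0,\dots,z_N$, so
\begin{equation}\label{eq:S}
\norm{x_N-u}\le\sum_{t=1}^N\norm{d_t}\le\sqrt{NS},\qquad S\le\norm{u-x_*}^2.
\end{equation}

\subsection{Auxiliary Lemmas}

Both lemmas assume the hypotheses of Theorem~\ref{thm:restart}(ii). Put
$\epsilon_1:=\max\{\epsilon,\,B/(\mu^2K)\}$. Call a run \emph{active} if it starts
from a point $u$ with $\norm{u-x_*}^2>\epsilon_1$. Once a run is inactive, so are
all later runs.

\begin{lemma}[Long runs contract]\label{lem:contract}
There is a power of two $N_0=\cO(K)$ such that every run of length $N\ge N_0$
from $u\in\BB$ satisfies
\[
\E\norm{x_N-x_*}^2\le\frac1{32}\Big(\norm{u-x_*}^2+\frac{N_0}{N}\,\epsilon_1\Big).
\]
\end{lemma}

\begin{proof}
Let $R:=\norm{u-x_*}$. By quadratic growth and Theorem~\ref{thm:main}, for an
absolute constant $C$,
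\[
\E\norm{x_N-x_*}^2\le C\Big(\frac{K^2}{N^2}+\frac KN\Big)R^2
+CR\sqrt{\frac{B}{\mu^2N}}.
\]
Since $B/\mu^2\le K\epsilon_1$, the last term is at most
$R^2/64+16C^2K\epsilon_1/N$. Take $N_0$ to be the least power of two above $C_0K$,
for a large enough absolute constant $C_0$.
\end{proof}

\begin{lemma}[Active runs move]\label{lem:move}
Let $a:=\sqrt{\epsilon_1}/(1600K^{3/2})$ and $q:=1/(152K)$. An active run of any
length $N$ satisfies $\PP(S<a^2/N)\le(1-q)^N$.
\end{lemma}

\begin{proof}
Fix $y\in\BB$ with $R:=\norm{y-x_*}\ge\sqrt{\epsilon_1}/2$, and let
$\gamma:=r(y)/R$. Quadratic growth gives
\[
\frac{\omega(y)^2}{\gamma^2}\le\frac{2A}\mu+\frac{4B}{\mu^2R^2}\le18K,\qquad
\frac{L\,r(y)}{\gamma^2}\le\frac{2L}\mu\le2K^2.
\]
The variable $X:=f_\xi(y)-f_\xi(x_*)$ has mean $r(y)$. With
$y_\tau:=x_*+\tau(y-x_*)$,
\[
X-r(y)=\int_0^1\ip{g_\xi(y_\tau)-g(y_\tau),\,y-x_*}\,d\tau.
\]
By Jensen's inequality, Lemma~\ref{lem:convex}(i) and
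$\omega(y_\tau)\le\omega(y)$, the variance of $X$ is at most $\omega(y)^2R^2$.
Hence $\E X^2\le19K\,r(y)^2$. Since $\E[X\mathbf 1_{X>r(y)/2}]\ge r(y)/2$,
Cauchy--Schwarz gives
\[
\PP(X>r(y)/2)\ge\frac1{76K}=2q.
\]
Next, Lemma~\ref{lem:convex}(i) and (iii) give
$(\E\norm{g_\xi(y)}^2)^{1/2}\le2\sqrt{L\,r(y)}+3\omega(y)\le16K\gamma$. By
Markov's inequality, $\PP(\norm{g_\xi(y)}>200K^{3/2}\gamma)\le q$. Note that
$X>0$ forces $g_\xi(y)\ne0$. So with probability at least $q$,
\begin{equation}\label{eq:kick}
\frac{f_\xi(y)-f_\xi(x_*)}{\norm{g_\xi(y)}}\ge\frac{R}{400K^{3/2}}\ge2a.
\end{equation}

Now consider step $t$ of the run, and suppose that $\sum_{i<t}\norm{d_i}<a$. The
point $y_t$ is a convex combination of $z_0,\dots,z_{t-1}$, so it is within $a$ of
both $u$ and $z_{t-1}$. In particular $\norm{y_t-x_*}\ge\sqrt{\epsilon_1}/2$. With
conditional probability at least $q$, \eqref{eq:kick} holds at $y_t$, and then
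$\norm{d_t}\ge2a-\norm{z_{t-1}-y_t}\ge a$. Therefore
$\PP(\sum_{t\le N}\norm{d_t}<a)\le(1-q)^N$, and \eqref{eq:S} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:restart} on the complexity of restarted
\ASP{}}

\paragraph{Part (i).}
Every completed level contains at least two trials. So each trial except the
first has length at most the current value of $c$. By induction, $c<n$ before
every trial, and the sweep of size $n$ starts when $n\le c<2n$. The sweeps of size
at most $n$ use fewer than $4n$ calls in total, which gives the bound $6n$. The
sweep ends with $\Run(n)$ and $\Psi$ is nondecreasing in $D$, so
Theorem~\ref{thm:main} gives the error bound.

\paragraph{Part (ii).}
Let $\Lambda:=\log(2KD^2/\epsilon)$, and let $c_1$ be the total length of all
active trials. We first show that $\E c_1=\cO(K\Lambda)$. For this we may assume
$\epsilon_1<D^2$, since otherwise $c_1=0$.

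\emph{High levels are rarely needed.} Condition on the past at the start of a
level $N\ge N_0$ whose first trial is active, and let $R$ be the distance to $x_*$
at that time. Let $R_j$ be the distance at the end of trial $j$ if this trial is
performed and is active, and let $R_j:=0$ otherwise. Sweeps do not increase the
distance, so Lemma~\ref{lem:contract} gives $\E R_j^2\le16^{-j-1}R^2$. By Markov's
inequality and a union bound, with probability at least $\frac23$,
\[
R_j^2<4^{-j-1}R^2\qquad\text{for all }j\ge0.
\]
On this event, \eqref{eq:S} gives $NS_0\ge(R-R_0)^2>R^2/4$. Every active trial
$j\ge1$ then has
\[
S_j\le R_{j-1}^2<4^{-j}R^2<4^{1-j}NS_0.
\]
So no active trial ends the level, and later levels have no active trials. It
follows that level $2^iN_0$ contains an active trial with probability at most
$3^{-i}$.

\emph{No level lasts long.} At any level $N$, let
$J:=\lceil\log_4(4N^2D^2/a^2)\rceil\ge1$. For $j\ge J$ the threshold
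$4^{1-j}NS_0$ is at most $a^2/N$. By Lemma~\ref{lem:move}, each active trial with
$j\ge J$ ends the level with conditional probability at least
$1-(1-q)^N\ge qN/(1+qN)$. Given the past at the start of the level, the expected
total length of its active trials is thus at most
\[
N(J+1)+1/q=\cO\big(N(\Lambda+\log N)+K\big).
\]
Since $\log(2N_0)=\cO(\Lambda)$, the levels $N\le N_0$ contribute $\cO(K\Lambda)$
to $\E c_1$. The others contribute
$\sum_{i\ge1}3^{-i}\,\cO\big(2^iK(\Lambda+i)\big)=\cO(K\Lambda)$.

\emph{The sweeps finish the job.} Let $n_*:=2N_0\epsilon_1/\epsilon$, so that
$n_*=\cO(K+B/(\mu^2\epsilon))$. Call a sweep \emph{good} if it has size
$n\ge n_*$ and starts within distance $\sqrt{\epsilon_1}$ of $x_*$. A sweep of
size $n>c_1$ starts after an inactive trial. So the first good sweep has size
$n_0\le2\max\{c_1,n_*\}$, and all later sweeps are good.

Condition on the past at the start of a good sweep of size $n=2^IN_0$. For
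$0\le i\le I$, let $\delta_i$ be the expected squared distance to $x_*$ before
$\Run(2^iN_0)$, and let $\delta_{I+1}$ be the same at the end of the sweep. Then
$\delta_0\le\epsilon_1$, and Lemma~\ref{lem:contract} gives
$\delta_{i+1}\le(\delta_i+2^{-i}\epsilon_1)/32$. By induction
$\delta_i\le2^{-i}\epsilon_1$, so
\[
\delta_{I+1}\le\frac{N_0\epsilon_1}{2n}\le\frac\epsilon4.
\]
Each good sweep therefore fails to reach $\norm{u-x_*}^2\le\epsilon$ with
conditional probability at most $\frac14$. Once reached, this inequality persists.
By part (i),
\[
\E[\tau_\epsilon]\le6\,\E[n_0]\sum_{i\ge0}2^i4^{-i}\le24\,(\E c_1+n_*)
=\cO\Big(K\Lambda+\frac B{\mu^2\epsilon}\Big),
\]
as claimed. \qed

\end{document}
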